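# Delay-minimizing capacity allocation in an infinite server system with general job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** One unit of service capacity is divided among infinitely many servers. Jobs with i.i.d. sizes $W$ of mean one arrive in a Poisson stream of rate $1-\varepsilon$, and each is served to completion by the fastest server that it finds idle. We prove that some allocation has finite expected delay if and only if $W$ has a finite moment of order greater than one. A geometric allocation can have finite delay only if $W$ has an exponential moment. We then let $\varepsilon\to0$, assuming that $W$ has a sufficiently regular density and a bounded hazard rate. Given a moment of order greater than one, the minimal delay is $\mathrm E[W\min(W,1/\varepsilon)]/\varepsilon$ up to logarithmic factors. Given a moment of order greater than two, it is asymptotic to
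$$\frac14\Big(1+\sqrt{\mathrm EW^2/2}\Big)^2\,\frac{\log^2(1/\varepsilon)}{\varepsilon}.$$
In this case we also identify the asymptotic shape of the optimal rates. If $\mathrm EW^2\ne2$ it has two different geometric decay rates, and every geometric allocation is worse by at least a constant factor.

## 1 Introduction

Suppose that a fixed service capacity is to be divided among parallel servers so that no job ever waits. A job starts at once on the fastest idle server and remains there until it is done. There must then be infinitely many servers, and the design variable is a summable sequence of service rates. Fast servers give short delays, but the capacity they leave unused cannot help the jobs already placed on slow servers.

Hassin and Ravner [8] introduced this problem, with distributed computing as a motivation. They assumed renewal arrivals and exponential job sizes. They argued that the optimal sequence has an approximately geometric tail, and found numerically that it is nearly geometric throughout. They left open whether finite delay is attainable at every load below one, and they asked what the optimum looks like in heavy traffic.

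We answer both questions for Poisson arrivals, without assuming exponential sizes. Let $W$ be the job size, with $\mathrm EW=1$, and let $d^*(\varepsilon)$ be the infimum of the expected delay at load $1-\varepsilon$.

Our first result holds for all size distributions. At any load below one, $d^*(\varepsilon)<\infty$ if and only if $\mathrm EW^{1+\gamma}<\infty$ for some $\gamma>0$. Moreover, all geometric allocations have infinite delay when $W$ has no exponential moment, for example when it is lognormal or Pareto (Theorem 4).

The heavy-traffic results require a regular density with bounded hazard rate, as defined in Section 2. If $W$ has a moment of order greater than one, then $d^*(\varepsilon)$ equals $\mathrm E[W\min(W,1/\varepsilon)]/\varepsilon$ up to a factor $O(\log^4(1/\varepsilon))$ (Theorem 8). For Pareto sizes of index $a\in(1,2)$ this gives $d^*(\varepsilon)=\varepsilon^{a-3+o(1)}$, whereas a single first-come first-served server with the whole capacity has infinite expected delay. If $W$ has a moment of order greater than two, we obtain the exact asymptotics (Theorem 9):
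$$d^*(\varepsilon)\sim\frac14\Big(1+\sqrt{\mathrm EW^2/2}\Big)^2\,\frac{\log^2(1/\varepsilon)}{\varepsilon}.$$

The two terms in the constant come from two groups of servers. Let $y$ be the excess of the arrival rate over the capacity of the first $n$ servers. The idle servers among these form a queue, which is fed by departures and emptied by arrivals. This queue relaxes in time $y^{-2}$, while a typical service lasts roughly $1/\varepsilon$. For $y\gg\sqrt\varepsilon$ it therefore sees the departures as a Poisson stream, and for $y\ll\sqrt\varepsilon$ it sees their long-run variance. The optimal decay rate changes at $y\approx\sqrt\varepsilon$. These two time scales are familiar for superpositions of renewal processes [18].

With exponential sizes the overflows from the first $n$ servers form a renewal process. This underlies [8] and the earlier work on finite ordered systems [13, 19]. For general sizes the renewal property is lost, and even the order of preference among servers can behave anomalously when their service-time distributions differ [5]. Our substitute is an exact formula that expresses departures through past idleness and a martingale. It is related to the martingale decomposition of Krichagina and Puhalskii [11] and to Reed's renewal representation of the G/GI/$N$ queue [16]. We also use hazard-rate intensities as in [9].

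Heavy-traffic analysis of ordered servers with identical rates appears in [4, 14]. Atar [1] studied heterogeneous exponential servers with a waiting room, in a regime with order $1/\varepsilon$ servers. Splitting capacity among identical servers to protect against heavy tails was considered in [15], and [12] is a recent study of heavy-tailed multiserver scheduling. The mechanism behind our moment condition, in which a few large jobs occupy a critical set of servers, is known from multiserver queues [6, 17].

**Paper outline:** Section 2 defines the model. Section 3 characterizes finite delay. Section 4 develops the formula for departures, and Section 5 applies it to the heavy-traffic problem. Section 6 discusses what remains open.

## 2 Model

Jobs arrive at the points $T_k$ of a Poisson process of rate $\lambda=1-\varepsilon\in(0,1)$. Their sizes $W_k>0$ are i.i.d., independent of the arrivals, with distribution $F$, tail $\bar F$ and mean one. An *allocation* is a sequence $\mu_1\ge\mu_2\ge\dots>0$ with sum one. A job joins the idle server $j$ of lowest index and stays for time $W/\mu_j$. Put
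$$s_n=\sum_{j\le n}\mu_j,\qquad y_n=\lambda-s_n .$$

Every job on the first $n$ servers is also present in the M/G/$\infty$ queue with service times $W_k/\mu_n$. That queue empties recurrently, so the first $n$ servers have a unique stationary version. These versions are consistent in $n$.

Let $X_j(t)$ indicate that server $j$ is busy. Let $p_n$ be the stationary probability that the first $n$ servers are busy, with $p_0=1$, and let $q_n=p_{n-1}-p_n$. The expected delay is
$$d=\sum_{n\ge1}q_n/\mu_n$$
if $p_n\to0$, and is infinite otherwise. Its infimum over allocations is $d^*(\varepsilon)$. By Little's law, $\mathrm P(X_j=1)=\lambda q_j/\mu_j$, so the expected number of busy servers is $\lambda d$ when $d<\infty$.

Let $H_n=\sum_{j\le n}(1-X_j)$. For a time interval $I$, let $A(I)$ count arrivals, $D_n(I)$ departures from the first $n$ servers, and $O_n(I)$ arrivals not admitted to them. Then
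$$H_n(t)-H_n(s)=D_n(s,t]-A(s,t]+O_n(s,t].\tag{1}$$

**Lemma 1.** *If $d<\infty$, then in stationarity:*

*a. $\sum_j\mu_j\mathrm P(X_j=0)=\varepsilon$, $\ y_n\le\lambda p_n\le y_n+\varepsilon$, and $\mu_n\mathrm EH_n\le\varepsilon$.*

*b. $p_n\le d\mu_{n+1}$.*

*c. $\sum_j\mu_j^2\le2\varepsilon$ and $d\ge1/\varepsilon$.*

*Proof.* Little's law gives $\lambda p_n=y_n+\sum_{j\le n}\mu_j\mathrm P(X_j=0)$. Part a follows because $p_n\to0$. Part b follows by keeping the terms $j>n$ in $d$.

Each departure leaves its server idle at least until the next arrival, so $\mathrm P(X_j=0)\ge q_j$. Hence $\sum\mu_jq_j\le\varepsilon$, and Cauchy–Schwarz gives $d\ge1/\varepsilon$. Finally, $\sum\mu_j^2=\lambda\sum\mu_jq_j+\sum\mu_j^2\mathrm P(X_j=0)\le2\varepsilon$. ∎

**Definition.** $F$ is *regular* if it has a density $f$ of bounded variation, $\int x\,|df(x)|<\infty$, and the hazard rate $\beta=f/\bar F$ is defined and bounded on $[0,\infty)$.

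Phase-type, lognormal and Pareto distributions are regular, as are gamma distributions with shape at least one.

*Remark.* We write $L=\log(1/\varepsilon)$ and $V(x)=\mathrm E[W(W\wedge x)]$. In moment conditions we take $\gamma\in(0,1]$ without loss of generality. Positive constants $c,C$ depend only on $F$, $\gamma$ and other parameters declared fixed.

## 3 System stability

Regularity is not needed in this section. We first bound the number of jobs in a group of identical servers.

**Lemma 2.** *Fix $\nu>0$, a time $t$, and a predictable process $Y$ with values in $\{0,1\}$. Let $Z$ count the jobs with $Y(T_k)=1$ and $T_k\le t<T_k+W_k/\nu$, and let*
$$\Gamma=\lambda\int_{-\infty}^tY(u)\bar F(\nu(t-u))\,du .$$
*Then $\mathrm EZ=\mathrm E\Gamma$, and $\mathrm P(Z\ge z,\ \Gamma\le z')\le e^{-(z-z')^2/(2z)}$ for $0<z'<z$.*

*Proof.* The compensator of $Z$ is $\Gamma$, so $\mathrm E\exp\{\vartheta Z-(e^\vartheta-1)\Gamma\}\le1$. Apply Markov's inequality with $e^\vartheta=z/z'$. ∎

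Suppose that $\mathrm EW^{1+\gamma}<\infty$, and put $\omega=\lceil24/\gamma\rceil$ and $r=\lceil10\omega/\gamma\rceil$.

**Definition.** A state of the first $m$ servers is *$U$-clear* if at most $r$ of them have residual service time greater than $U$. These servers are *$(U,\theta)$-resilient* if, from every $U$-clear state at time $0$, the probability that all are busy at time $2U$ is at most $\theta$.

A resilient finite system can be completed at negligible cost.

**Lemma 3.** *Suppose that $\mathrm EW^{1+\gamma}<\infty$, and let $U$ be a sufficiently large integer, depending only on $F$ and $\gamma$. Suppose that servers with rates $\mu_1\ge\dots\ge\mu_m$ are $(U,U^{-5})$-resilient, and that $\mu_m$ and $1-s_m$ are both at least $U^{-\gamma/8}$. Then these rates extend to an allocation with $d\le m/\lambda+1$.*

*Proof.* Let $U_k=U^{\omega^k}$ and $a_k=2^{-k}(1-s_m)$. For $k\ge1$ append a block of $U_{k-1}^2$ servers, each of rate $\nu_k=a_k/U_{k-1}^2$. Let $m_k$ be the last index of block $k$, and put $m_0=m$, $\nu_0=\mu_m$. For large $U$ the rates are non-increasing, and for all $k\ge0$,
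$$a_{k+1}\ge U_k^{-\gamma/6},\qquad \nu_{k+1}\ge U_k^{-3},\qquad \nu_k\ge U_k^{-\gamma/8}.$$
Consequently
$$\pi_k:=\nu_k^{-1}\mathrm E[W;\,W>\nu_kU_k/2]\le C\nu_k^{-2}U_k^{-\gamma}\le U_k^{-\gamma/2}.$$

A job with residual time above $U_k$ on the first $m_k$ servers has size above $\nu_kU_k$. Apart from initial jobs, the number of such jobs at a given time is therefore dominated by a Poisson variable of mean $\pi_k$. In particular, the stationary state of these servers fails to be $U_k$-clear with probability at most $\pi_k^{r+1}$.

We show by induction that
$$\text{the first $m_k$ servers are $(U_k,a_{k+1}/100)$-resilient, and }\ p_{m_k}\le U_k^{-4}.\tag{2}$$
This suffices, since block $k+1$ then contributes at most $p_{m_k}/\nu_{k+1}\le1/U_k$ to $d$. For $k=0$, (2) follows from the hypothesis and $p_m\le U^{-5}+\pi_0^{r+1}$. Assume (2) for $k$, and write $N=U_k^2$, $\nu=\nu_{k+1}$ and $\theta=a_{k+1}/100$.

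**Step 1: overflows that follow a clear state.** Let $Y(u)$ indicate that the first $m_k$ servers are busy at $u-$ and were $U_k$-clear at $u-2U_k$. Define $Z$ and $\Gamma$ as in Lemma 2. For $x\in[0,2U_k)$ and $i\ge0$, put $u_i=t-x-2iU_k$ and $w_i=\bar F(\nu(t-u_i))$. Resilience and successive conditioning give, for almost every $x$,
$$\mathrm E\exp\Big\{\sum_iY(u_i)w_i\Big\}\le\exp\Big\{2\theta\sum_iw_i\Big\}\le\exp\Big\{2+\frac{\theta}{U_k\nu}\Big\}=e^{2+U_k/100}.$$
Averaging over $x$ and using Jensen's inequality, we get the same bound for $\mathrm Ee^{\Gamma/(2U_k)}$. Thus $\mathrm P(\Gamma>N/4)\le e^{2-U_k/10}$, and Lemma 2 gives
$$\mathrm P(Z\ge N/2)\le Ce^{-U_k/10}.$$
This remains true if $Y$ is set to zero before a given time.

**Step 2: the stationary bound.** By the expectation formula in Lemma 2, the jobs in block $k+1$ at time $t$ that are not counted by $Z$ have expected number at most $\pi_k^{r+1}/\nu$. Hence
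$$p_{m_{k+1}}\le Ce^{-U_k/10}+2\pi_k^{r+1}/a_{k+1}\le Ce^{-U_k/10}+U_k^{-5\omega}\le U_{k+1}^{-4}.$$

**Step 3: resilience.** Start the first $m_{k+1}$ servers from a $U_{k+1}$-clear state. Take $t=2U_{k+1}$, and set $Y$ to zero before $U_{k+1}+2U_k$. After time $U_{k+1}$ at most $r\le N/4$ initial jobs remain. At any such time, the first $m_k$ servers therefore fail to be $U_k$-clear with probability at most $\pi_k$.

The new jobs in block $k+1$ at time $t$ that are not counted by $Z$ have expected number at most $\pi_k/\nu+\pi_{k+1}$. The second term accounts for arrivals before $U_{k+1}+2U_k$. The block is thus full with probability at most
$$Ce^{-U_k/10}+4\pi_k/a_{k+1}+4/N\le CU_k^{-\gamma/3}\le a_{k+2}/100 .\qquad∎$$

**Theorem 4.** *Fix $\lambda\in(0,1)$ and any size distribution on $(0,\infty)$ with mean one.*

*a. An allocation with finite delay exists if and only if $\mathrm EW^{1+\gamma}<\infty$ for some $\gamma>0$.*

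*b. If an allocation with $\mu_n=O(e^{-cn})$ has finite delay, then $\mathrm Ee^{\vartheta W}<\infty$ for some $\vartheta>0$.*

*Proof.* Suppose that $\mathrm EW^{1+\gamma}<\infty$. Take $m$ servers of rate $(1+\lambda)/(2m)$, and let $U=m^{\lceil9/\gamma\rceil}$. From a $U$-clear state, the number of busy servers at time $2U$ is dominated by $r$ plus a Poisson variable of mean $2\lambda m/(1+\lambda)$. All are busy with probability at most $e^{-cm}$ for large $m$, and Lemma 3 applies.

Conversely, fix an allocation with $d<\infty$. Choose $w>0$ with $\lambda_w:=\lambda\mathrm P(W\ge w)>0$, and then $k\ge1$ with $1-s_k\le w\lambda_w/4$. For large $x$, call a job *big* if its size exceeds $2\mu_1x$.

Consider $k$-tuples of big jobs arriving in $(0,x]$ with the following property: at each of their arrival times, the M/G/$\infty$ queue with service times $W/\mu_k$ contains no job from outside the tuple. There is at most one such tuple, because it must consist of the first $k$ big jobs in $(0,x]$. By the Mecke formula, the event $E$ that one exists satisfies
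$$\mathrm P(E)\ge e^{-k\lambda/\mu_k}\,\frac{(\lambda x\bar F(2\mu_1x))^k}{k!}.$$
On $E$, these jobs occupy servers $1,\dots,k$ throughout $(x,2x]$.

Independently of $E$, with probability at least $1/2$, at least $3\lambda_wx/4$ jobs of size at least $w$ arrive in $(x,2x]$. The other servers can finish at most $\lambda_wx/4$ of them by time $2x$. The rest are on distinct servers, so at least $n=\lfloor\lambda_wx/4\rfloor$ of them were sent beyond server $n$. Therefore $\lambda xp_n\ge n\mathrm P(E)/2$, and Lemma 1b yields
$$\big(x\bar F(2\mu_1x)\big)^k\le C\mu_{n+1}.$$
Since $\mu_{n+1}\le1/n$, we get $\bar F(x)=O(x^{-1-1/k})$, which completes part a. If $\mu_n$ decays exponentially then so does $\bar F$, which proves part b. ∎

## 4 The departure process

From now on $F$ is regular and $\mathrm EW^{1+\gamma}<\infty$. We extend $f$ and $\bar F$ by zero to the negative axis and take $f$ right-continuous.

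**Lemma 5.** *There is a signed measure $\kappa$ on $[0,\infty)$, of total mass one, such that $f=\kappa*\bar F$ and $\int(1+z)^\gamma|\kappa|(dz)<\infty$.*

*Proof.* We use the weighted Paley–Wiener theorem [7, Chapter 2]. It states that if $h\in L^1([0,\infty),(1+x)^\gamma dx)$ and its Laplace transform satisfies $1+\hat h\ne0$ on $\operatorname{Re}z\ge0$, then $\delta_0+h$ has a convolution inverse $\delta_0+h_1$ with $h_1$ in the same space.

Take $h=\bar F-f$. Then $1+\hat h(z)=(1+z)(1-\hat f(z))/z$. This equals one at $z=0$, and it is nonzero elsewhere in the half-plane because $|\hat f(z)|<1$. Let $\kappa=(f\,dx+df)*(\delta_0+h_1)$, where $df$ includes the jump at zero. Its transform is $z\hat f(z)/(1-\hat f(z))$, which gives the total mass and the identity almost everywhere. Both sides of the identity are right-continuous, so it holds everywhere. ∎

Let $K=|\kappa|([0,\infty))\ge1$. For exponential sizes, $\kappa=\delta_0$.

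We work in two settings. In the *stationary* setting we count all jobs. In the *transient* setting the state at time zero is arbitrary, and we count only jobs that arrive later. A superscript $+$ on $X_j$ or $D_n$ restricts it to counted jobs. If job $k$ joins server $j_k$, put $x_k=\mu_{j_k}T_k$. For a function $\phi(x,w)$, define the norm
$$\|\phi\|^2=\int_{\mathbb R}\ \sup_{x-1\le x'\le x}\mathrm E\phi(x',W)^2\,dx .$$
It is invariant under translations of $x$.

**Lemma 6.** *For $j\le n$, suppose that $|\phi_j|\le a$ and $\mathrm E\phi_j(x,W)=0$ for all $x$, and that $\sum_j\|\phi_j\|^2\le v$. Let $M=\sum_k\phi_{j_k}(x_k,W_k)$, summed over counted jobs admitted to the first $n$ servers. In both settings,*
$$\mathrm P(|M|>z)\le2\exp\{-c\min(z^2/v,\ z/a)\}.$$
*In the stationary setting,*
$$\mathrm EM^2=\sum_j\mathrm P(X_j=1)\int\mathrm E\phi_j(x,W)^2dx\le v.$$

We say that such an $M$ *has parameters $(a,v)$*.

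*Proof.* The size of a job is independent of the past and of the server it joins, so the summands are martingale differences. In the stationary setting we first sum over jobs arriving after $-T$ and then let $T\to\infty$. The formula for $\mathrm EM^2$ follows from orthogonality and Campbell's formula.

Let $v_j(x)=\mathrm E\phi_j(x,W)^2$ and $C_1=3/\mathrm E(W\wedge1)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ shows that, when $|\vartheta|a\le c$,
$$\mathrm E\exp\{\vartheta\phi_j(x,W)-C_1\vartheta^2v_j(x)(W\wedge1)\}\le1 .$$
The intervals $[x_k,x_k+W_k\wedge1)$ belonging to one server are disjoint. Hence $\sum_kv_{j_k}(x_k)(W_k\wedge1)\le v$ on every sample path, and $\mathrm Ee^{\vartheta M}\le e^{C_1\vartheta^2v}$. Optimizing over $\vartheta$ gives the tail bound. ∎

Let $w_0=L^{4/\gamma}$, with $\varepsilon$ small, and let $\tilde W=W\wedge w_0+\mathrm E(W-w_0)^+$. Then $\mathrm E\tilde W=1$ and $\mathrm E\tilde W^2\le\mathrm EW^2$. Define
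$$g_n(u)=\sum_{j\le n}\mu_j\int\big(1-X_j^+(u-z/\mu_j)\big)\,\kappa(dz).$$

**Lemma 7.** *The following hold in both settings, for any interval $I$ of length $t$.*

*a. We have*
$$D_n^+(I)=s_nt-\int_Ig_n+M_n(I),\tag{3}$$
*where $M_n(I)$ has parameters $\big(C(1+\mu_1t),\ CtV(1\vee\mu_1t)\big)$.*

*b. If $\mathrm EW^{2+\gamma}<\infty$, then*
$$R_n(I):=M_n(I)+\sum_{T_k\in I,\ j_k\le n}(\tilde W_k-1)$$
*has parameters $\big(C(w_0+\mu_1t),\ C(n+n^\gamma t^{1-\gamma}+tL^{-4})\big)$.*

*c. Relative to the history of arrival and departure times, $D_n^+$ has the bounded intensity $s_n-g_n(u)+M_n'(u)$, where $M_n'(u)$ has parameters $\big(C\mu_1,\ C\sum_{j\le n}\mu_j^2\big)$.*

*Proof.* a. For an interval $J$ of length $\ell$, put
$$\psi(x,w)=|J\cap[x,x+w)|,\qquad \xi(x,w)=1_J(x+w)-\int\psi(x+z,w)\,\kappa(dz).$$
Lemma 5 gives $\mathrm E\xi(x,W)=0$. Take $J=\mu_jI$ and sum $\xi(x_k,W_k)$ over the counted jobs of server $j$. The result is the number of their departures in $I$, minus $\mu_j\int\!\int_IX_j^+(u-z/\mu_j)\,du\,\kappa(dz)$. Summing over $j$ gives (3).

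Clearly $|\xi|\le1+K\ell$. Also $\psi\le w\wedge\ell$, and $\psi$ vanishes for $x$ outside an interval of length $w+\ell$. Thus
$$\|\psi\|^2\le\mathrm E[(W\wedge\ell)^2(W+\ell+1)]\le C\ell V(1\vee\ell).$$
The squared norm of $1_J(x+w)$ is at most $\ell+1$. For $\ell<1$ it is at most $C\ell$, because $f\le C\bar F$. Minkowski's inequality now gives
$$\|\xi\|^2\le C\ell V(1\vee\ell).\tag{4}$$

b. The relevant function is $\zeta=\xi+(\tilde w-1)1_J(x)$, which equals
$$\big[1_J(x+w)-1_J(x)\big]-\int\big[\psi(x+z,w)-w1_J(x)\big]\kappa(dz)+(\tilde w-w)1_J(x).$$
The first term has squared norm at most $4$, and the last at most $C(\ell+1)w_0^{-\gamma}$. The middle bracket is bounded by $w$, and vanishes unless $x$ lies within $z+w$ to the left of an endpoint of $J$. We can also bound its two terms separately, as in part a. Its squared norm is therefore at most
$$C\,\mathrm E\big[W^2(1+(z+W)\wedge\ell)\big]\le C(1+z)^\gamma(1+\ell^{1-\gamma}).$$
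Hence $\|\zeta\|^2\le C(1+\ell^{1-\gamma}+\ell L^{-4})$. Sum over $\ell=\mu_jt$, using $\sum_{j\le n}\mu_j^{1-\gamma}\le n^\gamma$.

c. A job on server $j$ that has received work $w$ departs at rate $\mu_j\beta(w)$. With $u'=\mu_ju$, take
$$\phi_j(x,w)=\mu_j\Big[\beta(u'-x)1\{x\le u'<x+w\}-\int1\{x+z\le u'<x+z+w\}\,\kappa(dz)\Big].$$
This is centered by Lemma 5. Its absolute value and its norm are at most $C\mu_j$, and summing it over jobs gives the stated formula. ∎

We use part c through a standard coupling. Let $\Lambda$ be the intensity of $D_n^+$ and let $\Lambda_0>0$. Thin $D_n^+$ when $\Lambda>\Lambda_0$, and add points when $\Lambda<\Lambda_0$, so that the new process $\Pi$ has constant intensity $\Lambda_0$. Points are deleted at rate $(\Lambda-\Lambda_0)^+$ and added at rate $(\Lambda_0-\Lambda)^+$. Since $\Pi$ and $A$ have constant intensities and no common points, they are independent Poisson processes by Watanabe's theorem [2].

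## 5 Optimization in heavy traffic

**Theorem 8.** *Let $F$ be regular, with $\mathrm EW^{1+\gamma}<\infty$ for some $\gamma>0$. For all small $\varepsilon$,*
$$c\,\frac{V(1/\varepsilon)}{\varepsilon}\le d^*(\varepsilon)\le C\,\frac{V(1/\varepsilon)}{\varepsilon}\,L^4 .$$

When the variance is finite, put
$$\sigma_1=1,\qquad\sigma_2=\sqrt{\mathrm EW^2/2},\qquad\bar\sigma=\frac{\sigma_1+\sigma_2}2,\qquad\delta=\frac{\varepsilon}{\bar\sigma L}.$$
Let $\sigma(x)=\sigma_1$ for $x<1/2$ and $\sigma(x)=\sigma_2$ otherwise. The *profile* of an allocation is the function given by $\mu(y)=\mu_n$ for $y_n\le y<y_{n-1}$.

**Theorem 9.** *Let $F$ be regular, with $\mathrm EW^{2+\gamma}<\infty$ for some $\gamma>0$. As $\varepsilon\to0$:*

*a. $d^*(\varepsilon)\sim\bar\sigma^2L^2/\varepsilon$.*

*b. For any allocations with $d\sim d^*(\varepsilon)$, the function*
$$\varphi(x)=\frac{\sigma(x)\,\mu(\varepsilon^x)}{\delta\,\varepsilon^x}$$
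*converges to one in Lebesgue measure on $(0,1)$.*

*c. Any geometric allocations $\mu_n=\alpha(1-\alpha)^{n-1}$, where $\alpha$ may depend on $\varepsilon$, satisfy*
$$d\ge(1-o(1))\,\frac{\sigma_1^2+\sigma_2^2}2\,\frac{L^2}{\varepsilon}.$$

Recall that $y_n$ is within $\varepsilon$ of the overflow rate $\lambda p_n$. Part b says that a server typically takes a fraction $\delta/\sigma_1$ of this rate while the rate is above $\sqrt\varepsilon$, and a fraction $\delta/\sigma_2$ while it is between $\varepsilon$ and $\sqrt\varepsilon$. The constant in part c exceeds $\bar\sigma^2$ whenever $\mathrm EW^2\ne2$.

### 5.1 Lower bounds

Here the system is stationary and $d<\infty$. By Lemma 1a,
$$\mathrm E|g_n(u)|\le K\varepsilon.\tag{5}$$

**Proposition 10.** *Under the assumptions of Theorem 8, every allocation has $d\ge cV(1/\varepsilon)/\varepsilon$ for small $\varepsilon$.*

*Proof.* If $V$ is bounded, use Lemma 1c. Suppose then that $V(x)\to\infty$.

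We first reverse (4) for large $\ell$. Since $\int\psi\,dx=w\ell$, Cauchy–Schwarz gives $\int\psi^2dx\ge\ell w(w\wedge\ell)/2$. Since $\psi$ is unimodal in $x$, with height $w\wedge\ell$,
$$\int(\psi(x+z,w)-\psi(x,w))^2dx\le4\ell w(w\wedge\ell)\,(1\wedge z/\ell).$$
So convolution with $\kappa$ changes $\psi$ by $o(\sqrt{\ell V(\ell)})$ in $L^2(dx\otimes F)$. In this space $1_J(x+w)$ has norm $\sqrt\ell$. Therefore
$$\int\mathrm E\xi(x,W)^2dx\ge c\,\ell V(\ell)\quad\text{for large }\ell.\tag{6}$$

Let $\mathcal C$ be the set of servers with $1/(8d)\le\mu_j\le16\varepsilon$ and $\mathrm P(X_j=1)\ge1/2$. By Lemma 1, servers faster than $16\varepsilon$ have total capacity at most $1/8$, and servers busy less than half the time have total capacity at most $2\varepsilon$. At most $2d$ servers are busy at least half the time. Hence $\mathcal C$ has capacity at least $1-\frac18-2\varepsilon-\frac14\ge\frac12$.

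Let $I$ have length $t=8d/\varepsilon$. Take $n$ so large that it exceeds all indices in $\mathcal C$ and $\lambda p_n\le\varepsilon$. Then $|y_n|\le\varepsilon$, and (1), (3) and (5) give
$$\mathrm E|M_n(I)|\le2d+\sqrt t+(K+2)\varepsilon t\le Cd .$$
Let $M$ be the part of $M_n(I)$ contributed by $\mathcal C$, and let $v=\sum_{j\in\mathcal C}\mu_jtV(\mu_jt)$. By (4), $M$ has parameters $(Cd,Cv)$. By (6), $\mathrm EM^2\ge cv$.

If $v\ge d^2$, Lemma 6 gives $\mathrm EM^4\le Cv^2$. The Paley–Zygmund inequality then gives $\mathrm P(|M|\ge c\sqrt v)\ge c$. Now $M$ is a transform of the martingale $M_n(I)$ by predictable multipliers in $\{0,1\}$. Burkholder's weak-type inequality [3] states that $z\,\mathrm P(|M|\ge z)\le C\,\mathrm E|M_n(I)|$. Thus $v\le Cd^2$ in every case. Since $v\ge tV(1/\varepsilon)/2$, the claim follows. ∎

**Proposition 11.** *Under the assumptions of Theorem 9, consider allocations with $d=O(L^2/\varepsilon)$. Fix $\eta\in(0,1/4)$. Let $\mathcal X=[\eta,\frac12-\eta]\cup[\frac12+\eta,1-\eta]$, and let $m$ be the first index with $y_m<\varepsilon^{1-\eta}$. Then*
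$$m\le(1+o(1))\,d,\qquad L\int_{\mathcal X}\sigma(x)^2\,\frac{\mu(\varepsilon^x)}{\varepsilon^x}\,dx\le(1+o(1))\,\varepsilon.\tag{7}$$

*Proof.* **Step 1: the number of servers.** By Lemma 1, $\mathrm EH_m\le\varepsilon/\mu_m\le\varepsilon d/p_{m-1}\le\varepsilon^\eta d$. Since $m-\mathrm EH_m\le\lambda d$, the first inequality holds.

**Step 2: the number of idle servers.** Let $\mathcal Y_1=[\varepsilon^{1/2-\eta},\varepsilon^\eta]$ and $\mathcal Y_2=[\varepsilon^{1-\eta},\varepsilon^{1/2+\eta}]$. We claim that, uniformly over $n$ with $y=y_n\in\mathcal Y_i$,
$$\mathrm EH_n\ge(1-o(1))\,\sigma_i^2/y.\tag{8}$$
For fixed $z>0$ let $t=z/y^2$ and $I=(-t,0]$. By (1), $H_n(0)\ge D_n(I)-A(I)$. We approximate the right side by the increment $Z(I)$ of a Lévy process, with error $o(1/y)$ in $L^1$.

For $i=1$, use the coupling with $\Lambda_0=s_n$ and put $Z=\Pi-A$. By Lemmas 1c, 6 and 7c and by (5), the error is at most $Ct\sqrt\varepsilon=o(1/y)$.

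For $i=2$, put $Z(I)=s_nt-\sum_{T_k\in I}\tilde W_k$. By Lemma 7, the error is
$$-\int_Ig_n+R_n(I)+\sum_{T_k\in I,\ j_k>n}(\tilde W_k-1).$$
The first term has mean absolute value at most $K\varepsilon t=o(1/y)$. The second has second moment $o(t)$, because $n\le m=O(L^2/\varepsilon)=o(t)$. The third has second moment at most $Cp_nt=o(t)$.

In both cases the finite-dimensional distributions of $z\mapsto yZ(-z/y^2,0]$ converge to those of a Brownian motion with drift $-1$ and variance $2\sigma_i^2$. Its supremum has mean $\sigma_i^2$. Apply Fatou's lemma to the positive part of the maximum over a finite set of values of $z$, and then let this set increase to a dense one. This proves (8).

**Step 3: summation.** Since $\mu_1\le\sqrt{2\varepsilon}$, some $y_n$ lies in $[\varepsilon^\eta/2,\varepsilon^\eta]$. For this $n$, (8) gives $\mathrm EH_n\ge1$, so $\mu_n\le\varepsilon$. All later values of $y_n$ are therefore spaced at most $\varepsilon$ apart. Define
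$$\Phi(y)=\sum_{i=1}^2\sigma_i^2\int_{\mathcal Y_i\cap(y,\infty)}\frac{du}{u^2}.$$
By (8), $\Phi(y_n)\le(1+o(1))\mathrm EH_n$ whenever $y_n\in\mathcal Y_1\cup\mathcal Y_2$. The spacing bound and the monotonicity of $\mathrm EH_n$ extend this to all $n$. Summing by parts twice,
$$\varepsilon=\sum_n(\mu_n-\mu_{n+1})\mathrm EH_n\ge(1-o(1))\sum_n\mu_n\big(\Phi(y_n)-\Phi(y_{n-1})\big).$$
The last sum is $\sum_i\sigma_i^2\int_{\mathcal Y_i}\mu(y)y^{-2}dy$. Substitute $y=\varepsilon^x$. ∎

### 5.2 Construction of the allocation

**Proposition 12.**

*a. Under the assumptions of Theorem 8, for small $\varepsilon$ there is an allocation with $d\le CL^{7/2}V(1/\varepsilon)/\varepsilon$.*

*b. Under the assumptions of Theorem 9, for every sufficiently small fixed $\eta>0$ there are allocations with $d\le(1+\sqrt\eta+o(1))\,\bar\sigma^2L^2/\varepsilon$.*

*Proof.* We construct a finite system with the stated number of servers and show that Lemma 3 applies to it. Fix $\eta$ small in terms of $K$, and write $V=V(1/\varepsilon)\le1/\varepsilon$.

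**Step 1: the rates.** The servers are arranged in blocks. In this proof a subscript $b$ on $s,y,H,D,O,g,M,R$ refers to the first $b$ blocks. Let $y_b=\lambda(1-\eta)^b$, and let $B$ be the last index with $y_B\ge\varepsilon L^{1/5}$. Block $b\in\{1,\dots,B\}$ has $N_b$ servers of rate
$$\nu_b=\eta y_{b-1}/N_b .$$

For part a, call all blocks *rough* and let $N_b=N^\circ:=\lceil L^{5/2}V/\varepsilon\rceil$.

For part b, let $N^\circ=\lceil L^{3/2}V/\varepsilon\rceil$ and $G=\exp(L^{1/4})$. Call block $b$ *fine of type 1* if $G\sqrt\varepsilon\le y_b\le1/G$, *fine of type 2* if $G\varepsilon\le y_b\le\sqrt\varepsilon/G$, and *rough* otherwise. Rough blocks have $N_b=N^\circ$. A fine block of type $i$ has
$$N_b=\max\{N^{(i)},\lceil(1-\eta)N_{b-1}\rceil\},\qquad N^{(i)}=\lceil(1+\sqrt\eta)\,\eta\sigma_i/\delta\rceil .$$
There are $O(L^{1/4})$ rough blocks, and at most $L/(2\eta)$ fine blocks of each type. All but $O(\log L)$ fine blocks have $N_b=N_{b+1}=N^{(i)}$.

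In both designs the rates are non-increasing, $N_b\le N^\circ$, and blocks $1$ and $B$ are rough. Put $\tau=1/\nu_B$, and append a *final group* of
$$N'=\lfloor(y_B+(1-\eta)\varepsilon)\tau\rfloor=O(N^\circ)$$
servers of rate $\nu_B$. The total number of servers satisfies the bound stated for $d$. The unallocated capacity is at least $\eta\varepsilon$. The number of servers and $\tau$ are both at most $\varepsilon^{-4}$.

Let $U=\lceil\varepsilon^{-40/\gamma}\rceil$. By Lemma 3, it remains to prove $(U,U^{-5})$-resilience. Define
$$t_b=L^{1.1}V/y_b^2,\qquad\tau_1=\varepsilon^{-2}L^{-3},$$
and, for a fine block of type $i$, $h_b=(1+6K\eta)\sigma_i^2/y_b$. Direct substitution gives
$$\nu_1\le C\varepsilon L^{-3/2},\quad \tau\ge cL^{1.3}V/\varepsilon^2,\quad\nu_1\tau=o(1/\varepsilon),\quad t_b\le\tau,\quad y_Bt_B=o(\varepsilon\tau).\tag{9}$$
Since $\nu_by_bt_b=O(L^{1.1}V/N_b)$, we also have
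$$\sum_{\rm rough}\nu_by_bt_b=o(\varepsilon),\qquad\sum_{\rm fine}\nu_by_bt_b=O(\varepsilon L^{1.1}),\qquad\sum_{\rm fine}\nu_bh_b=O(\varepsilon).\tag{10}$$
Finally,
$$\sum_{\rm fine}(\nu_b-\nu_{b+1})h_b\le\frac{(1+6K\eta)\,\varepsilon}{(1-\eta)(1+\sqrt\eta)}+o(\varepsilon)\le(1-3\eta)\varepsilon.\tag{11}$$
Indeed, a fine block with $N_b=N_{b+1}=N^{(i)}$ contributes at most $\eta\delta\sigma_i(1+6K\eta)/((1-\eta)(1+\sqrt\eta))$, and each other fine block contributes $O(\delta)$.

**Step 2: a good event.** Start from any $U$-clear state. Call an event *overwhelming* if its complement has probability $O(\varepsilon^k)$ for every $k$. Here and below, all estimates are uniform in the initial state, the block and the interval. The following statements hold simultaneously for all intervals $I\subset[U,2U]$ on an overwhelming event.

(i) If $|I|\le t_b$, then $M_b(I)$ and $A(I)-\lambda|I|$ are $o(y_bt_b)$.

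(ii) If $|I|\le\tau$, then $M_B(I)$, $A(I)-\lambda|I|$ and $O_B(I)-\lambda\int_I1\{H_B=0\}$ are $o(\varepsilon\tau)$.

(iii) If $b$ is fine of type 2 and $|I|\le t_b$, then $R_b(I)=o(1/y_b)$.

To see this, first consider integer endpoints, and take as threshold $z$ the stated scale times $L^{-0.02}$. By Lemma 7 and (9), $\min(z^2/v,z/a)\ge cL^{1.05}$ in each case. For (iii) we use that there are $O(L^2/\varepsilon)$ servers and that $t_b\ge G^2/\varepsilon$, so $v\le Ct_bL^{-4}$; also $a\le CL^{-2}/y_b$, because $G\varepsilon\le y_b\le\sqrt\varepsilon$. Apply Lemma 6 to $M_b$ and $R_b$, and Bernstein's inequality to the compensated counting processes. Then take a union bound over polynomially many intervals.

For a general interval, compare with its inner and outer integer approximations. Counts are monotone and the drift terms have bounded densities, so this costs $O(1)$ in (i) and (ii). In (iii) it costs $O(w_0L^2)$, since overwhelmingly no unit interval contains more than $L^2$ arrivals.

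For a fine block of type 1, let $\Pi_b$ be the coupled Poisson process with rate $s_b+4K\eta y_b$. While $|g_b|\le3K\eta y_b$, a departure can be deleted only if $M_b'>K\eta y_b$. By Lemmas 6 and 7c, this has probability at most $2e^{-cG^2}$ at any fixed time. The intensity is bounded, so integrating over time shows that the following is overwhelming.

(iv) Every point of $D_b^+$ at a time $u\le2U$ with $|g_b(u-)|\le3K\eta y_b$ is a point of $\Pi_b$.

Associate a Lévy process with each fine block:
$$Z_b(I)=\begin{cases}\Pi_b(I)-A(I),&\text{type 1},\\ (s_b+4K\eta y_b)|I|-\sum_{T_k\in I}\tilde W_k,&\text{type 2}.\end{cases}$$
It has drift $-(1-4K\eta)y_b$ and variance at most $2\sigma_i^2$ per unit time. Let
$$\hat H_b(t)=\min\Big\{y_bt_b,\ \sup_{t-t_b\le s\le t}\big(Z_b[s,t]\big)^+\Big\}.$$
Kingman's bound [10] says that the expected supremum of a random walk with negative drift is at most its step variance divided by twice the absolute drift. By discretization, $\mathrm E\hat H_b(t)\le\sigma_i^2/((1-4K\eta)y_b)$.

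Values of $\hat H_b$ at times spaced $2t_b$ apart are independent and bounded by $CL^{1.1}/y_b$. Also $\tau_1/t_b\ge G$. Apply Hoeffding's exponential moment bound to these values, and average over the offset as in Lemma 3. Overwhelmingly, the mean of $\hat H_b$ on each cell of a grid of mesh $\tau_1$ covering $[U,2U]$ is then at most $(1+5K\eta)\sigma_i^2/y_b$. This gives:

(v) For fine $b$ of type $i$, $\int_I\hat H_b\le(1+5K\eta)\sigma_i^2y_b^{-1}(|I|+2\tau_1)$.

Steps 3 and 4 are deterministic on the event that (i)–(v) hold.

**Step 3: idle servers.** Put $\Delta=U/(4B)$ and $u_b=U+b\Delta$. We prove by induction on $b$ that, for times $t$ and intervals $I$ in $[u_b,2U]$,
$$H_b(t)\le y_bt_b,\qquad\text{and, if $b$ is fine,}\qquad\int_IH_b\le h_b(|I|+2\tau_1).\tag{12}$$

Let $Q_l\le H_l\wedge N_l$ be the number of idle servers in block $l$. For $t$ in $\mathcal P=[u_{b-1}+\Delta/2,\,2U]$,
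$$g_b(t)=\sum_{l\le b}\nu_l\int_{[0,\nu_l\Delta/2]}Q_l(t-z/\nu_l)\,\kappa(dz)+o(\varepsilon).\tag{13}$$
Here the omitted tail of $\kappa$ contributes at most $C(\nu_B\Delta)^{-\gamma}$. The initial jobs still present after time $U$ contribute at most $rK\nu_1$.

In (13), block $b$ itself contributes at most $K\nu_bN_b\le2K\eta y_b$ in absolute value. The earlier blocks are controlled by the induction hypothesis and (10). If $y_b\ge\varepsilon L^2$, which includes all fine blocks, the first bound in (12) gives
$$|g_b|\le3K\eta y_b\quad\text{on }\mathcal P.\tag{14}$$
If $y_b<\varepsilon L^2$, then $t_b\ge\tau_1$. We then use the second bound in (12) for the earlier fine blocks, and the first for the rough ones. Together they contribute $O(\varepsilon t_b)=o(y_bt_b)$ to $\int_I|g_b|$ when $|I|\le t_b$.

In both cases, $\int_I|g_b|\le3K\eta y_bt_b$ for $I\subset\mathcal P$ with $|I|\le t_b$. Since $D_b(I)\le D_b^+(I)+r$, formula (3) and (i) give $D_b(I)-A(I)\le-y_b|I|+y_bt_b/2$ for such $I$. Subdividing longer intervals, we obtain
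$$D_b(I)-A(I)\le\tfrac12y_b(t_b-|I|)\quad\text{for every }I\subset\mathcal P.\tag{15}$$

Let $t\ge u_b$ with $H_b(t)>0$. There are no overflows while $H_b>0$. Hence $H_b$ vanishes somewhere in $\mathcal P$ before $t$; otherwise (1) and (15) would give $H_b(t)\le\varepsilon^{-4}+y_b(t_b-\Delta/2)/2<0$. Let $s$ be the last time up to $t$ at which $H_b$ left zero. Then
$$H_b(t)=D_b[s,t]-A[s,t].$$
By (15), $t-s\le t_b$ and $H_b(t)\le y_bt_b$.

Now let $b$ be fine. For type 1, (14) and (iv) give $H_b(t)\le Z_b[s,t]+r$. For type 2, every arrival in $[s,t]$ is admitted to the first $b$ blocks. So Lemma 7b, (14) and (iii) give $H_b(t)\le Z_b[s,t]+o(1/y_b)$. In either case $H_b(t)\le\hat H_b(t)+o(1/y_b)$, and (v) completes the induction.

**Step 4: overflow.** Let $I\subset[3U/2,2U]$ with $|I|\le\tau$. By (12), shifting $I$ back by $z/\nu_l\le\Delta/2$ changes $\int_IQ_l$ by at most $y_lt_l\min(\tau,z/\nu_l)$. Lemma 5 and (13) therefore give
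$$\int_Ig_B\le\int_I\sum_l\nu_lQ_l+C\tau\sum_l\nu_ly_lt_l\min\{1,(\nu_l\tau)^{-\gamma}\}+o(\varepsilon\tau).$$
The middle term is $o(\varepsilon\tau)$ by (10), because fine blocks have $\nu_l\tau\ge G/L$. Moreover, with $\nu_{B+1}=0$,
$$\sum_l\nu_lQ_l=\sum_l(\nu_l-\nu_{l+1})H_l .$$
It follows from (10)–(12) and $\tau_1=o(\tau)$ that
$$\int_Ig_B\le(1-3\eta)\varepsilon|I|+o(\varepsilon\tau).$$

By (1) and (12), $O_B(I)\le A(I)-D_B^+(I)+y_Bt_B$. Insert (3), use (ii) and (9), and subdivide longer intervals. For every $I\subset[3U/2,2U]$ we obtain
$$\lambda\int_I1\{H_B=0\}\le\big(y_B+(1-3\eta)\varepsilon\big)|I|+o(\varepsilon)(|I|+\tau).\tag{16}$$

**Step 5: the final group.** Apply Lemma 2 with $t=2U$, $\nu=1/\tau$ and $Y(u)=1\{u>0,\ H_B(u-)=0\}$. By Fubini's theorem,
$$\Gamma=\int\Big(\lambda\int_{2U-\tau w}^{2U}Y(u)\,du\Big)F(dw).$$
Times before $3U/2$ contribute at most $\tau\mathrm E(W-U/(2\tau))^+=o(\varepsilon\tau)$. So on the good event, (16) gives $\Gamma\le(y_B+(1-2\eta)\varepsilon)\tau$.

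The final group can be full at time $2U$ only if $Z\ge N'-r$. By Lemma 2, this occurs together with the good event with probability at most
$$\exp\{-c\varepsilon^2\tau/y_B\}\le\exp\{-c/y_B\}.$$
Both this probability and that of the complement of the good event are smaller than every power of $\varepsilon$. Their sum is below $U^{-5}$ for small $\varepsilon$, which proves resilience. ∎

### 5.3 Proofs of Theorems 8 and 9

Theorem 8 follows from Propositions 10 and 12a. Letting $\eta\to0$ in Proposition 12b gives the upper bound in Theorem 9a.

For the remaining assertions we may assume that $d=O(L^2/\varepsilon)$ and use Proposition 11. Each server contributes one to $\int dy/\mu(y)$, so $\int_{\varepsilon^{1-\eta}}^\lambda dy/\mu(y)\le m$. In terms of $\varphi$, (7) thus gives
$$\int_{\mathcal X}\frac{\sigma}{\varphi}\le\frac{\varepsilon d}{\bar\sigma L^2}+o(1),\qquad\int_{\mathcal X}\sigma\varphi\le\bar\sigma+o(1).$$
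Add these inequalities and use $\int_{\mathcal X}\sigma=(1-4\eta)\bar\sigma$:
$$\frac{\varepsilon d}{\bar\sigma L^2}\ge(1-8\eta)\bar\sigma+\int_{\mathcal X}\sigma\,\frac{(\varphi-1)^2}{\varphi}-o(1).$$
As $\eta$ is arbitrary, this proves the lower bound in part a, and also part b.

A geometric allocation has $\mu_n=\alpha(y_{n-1}+\varepsilon)$, so $\mu(y)\ge\alpha y$. By (7),
$$\alpha L(1-4\eta)\frac{\sigma_1^2+\sigma_2^2}{2}\le(1+o(1))\,\varepsilon .$$
In particular $\alpha\to0$. Also $(1-\alpha)^m=y_m+\varepsilon<2\varepsilon^{1-\eta}$, so $m\ge(1-\eta-o(1))L/\alpha$. Combine these bounds with $m\le(1+o(1))d$ and let $\eta\to0$ to obtain part c. ∎

## 6 Discussion

The geometric allocation suggested by the exponential model can fail in two ways. Without an exponential moment, its tail is too thin and the delay is infinite at every load. For regular light-tailed sizes with $\mathrm EW^2\ne2$, a single decay rate loses at least a constant factor in heavy traffic. In contrast, the no-waiting system itself tolerates heavy tails well, since any moment of order greater than one allows finite expected delay.

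Several questions remain. Theorem 8 leaves a logarithmic gap, and we do not know the exact order for infinite-variance sizes. The regularity assumption of the heavy-traffic theorems excludes bounded sizes, and deterministic sizes in particular. Finally, all our results assume Poisson arrivals. For renewal arrivals with squared coefficient of variation $c_a^2$, we conjecture that Theorem 9 holds with $\sigma_1^2=(c_a^2+1)/2$ and $\sigma_2^2=(c_a^2+\operatorname{Var}W)/2$.

## References

[1] R. Atar. A diffusion regime with nondegenerate slowdown. *Operations Research* 60, 2012.

[2] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[3] D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics* 37, 1966.

[4] E. G. Coffman, T. T. Kadota and L. A. Shepp. A stochastic model of fragmentation in dynamic storage allocation. *SIAM Journal on Computing* 14, 1985.

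[5] R. B. Cooper and S. Palakurthi. Heterogeneous-server loss systems with ordered entry: an anomaly. *Operations Research Letters* 8, 1989.

[6] S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. *Mathematics of Operations Research* 37, 2012.

[7] G. Gripenberg, S.-O. Londen and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[8] R. Hassin and L. Ravner. Delay-minimizing capacity allocation in an infinite server-queueing system. *Stochastic Systems* 9, 27–46, 2019. arXiv:1608.02753.

[9] H. Kaspi and K. Ramanan. Law of large numbers limits for many-server queues. *Annals of Applied Probability* 21, 2011.

[10] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[11] E. V. Krichagina and A. A. Puhalskii. A heavy-traffic analysis of a closed queueing system with a GI/∞ service center. *Queueing Systems* 25, 1997.

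[12] Z. Li, M. Harchol-Balter and A. Scheller-Wolf. SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749, 2026.

[13] G. B. Nath and E. G. Enns. Optimal service rates in the multiserver loss system with heterogeneous servers. *Journal of Applied Probability* 18, 1981.

[14] G. F. Newell. *The M/M/∞ Service System with Ranked Servers in Heavy Traffic*. Springer, 1984.

[15] K. Psounis, P. Molinero-Fernández, B. Prabhakar and F. Papadopoulos. Systems with multiple servers under heavy-tailed workloads. *Performance Evaluation* 62, 2005.

[16] J. Reed. The G/GI/N queue in the Halfin–Whitt regime. *Annals of Applied Probability* 19, 2009.

[17] A. Scheller-Wolf and R. Vesilo. Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. *Queueing Systems* 54, 2006.

[18] W. Whitt. Queues with superposition arrival processes in heavy traffic. *Stochastic Processes and their Applications* 21, 1985.

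[19] D. D. Yao. The arrangement of servers in an ordered-entry system. *Operations Research* 35, 1987.
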